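\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dbeta}{\mathrm{Beta}}
\newcommand{\dnorm}{\mathcal{N}}
\newcommand{\dunif}{\mathbb{U}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Beta bootstrap ellipsoids cover a high dimensional mean under symmetry alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
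\maketitle

\begin{abstract}
Owen recently proposed a bootstrap $t$ with Beta$(1/2,3/2)$ weights for the mean of a small scalar sample. This article asks what those weights do for a vector mean, when the sample size $n$ is small compared to the dimension $d$. Suppose that $d\to\infty$ and $d/n\to c<1$. We show that bootstrapping Hotelling's $T^2$ with beta weights gives asymptotically conservative confidence ellipsoids, uniformly over all independent symmetric data of full rank. No moments are needed and the coordinates may depend on each other in any way. For $c>0$ and nominal level $\Phi(z)>1/2$, the worst case limiting coverage is exactly $\Phi\bigl(z\sqrt{1+c^2/(1+c)}\bigr)$, which is between 95\% and 97.8\% for a 95\% region. It is attained by Gaussian data, and also by skewed data with IID components having all moments. For Gaussian data and $c>0$, each of the eight other weighting schemes in Owen's study has limiting coverage zero or one.
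\end{abstract}

\section{Introduction}

The subject of this article is the coverage of weighted bootstrap confidence regions for a mean in $\real^d$. For $d=1$, \cite{owen:2025} compares nine ways to weight the data in a bootstrap $t$. Some give very long intervals and some under-cover badly. Between the two groups he finds a good compromise, with weights drawn from $4\times\dbeta(1/2,3/2)$. He chose that distribution because it is positive, has a singular density at zero, and has the three moments required for second order accuracy.

A sample can also be small in relation to its dimension. The vector version of the bootstrap $t$ resamples Hotelling's $T^2$, and it must invert a reweighted covariance matrix. When $d$ is proportional to $n$, that inverse depends on the whole weight distribution and on how the leverage is spread among the observations. The relative fluctuations of $T^2$ are only of order $d^{-1/2}$, so a very small downward bias in the resampled statistic destroys the coverage. It is natural to ask whether the beta weights remain a good compromise there.

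They do, and they come with a guarantee. If the observations are independent and symmetric about their common center, then the beta bootstrap has at least nominal coverage in the limit, provided that $d\to\infty$ and $d/n$ stays away from one. The data only have to span $\real^d$. We find the exact worst case coverage for each positive limit of $d/n$. Gaussian data turn out to be least favorable.

The reason is that $4\times\dbeta(1/2,3/2)$ is the law of \cite{marc:past:1967} with ratio one. Its Stieltjes transform solves a quadratic equation, and that equation lets us bound the bias of the resampled statistic from below by a sum of nonnegative terms, one per observation. If the sum is large, then the region over-covers. If it is small, then the leverages must be nearly equal, which is enough for a central limit theorem. The regularity that is usually assumed of high dimensional data is thereby deduced in the only case that needs it.

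The closest earlier work on the bootstrap is for regression. \cite{mamm:1993} establishes validity when the dimension grows more slowly than $n$. In proportional dimension, \cite{elka:purd:2018} show that resampling pairs overestimates the variance of least squares coefficients. They repair the variance for Gaussian designs, with weights tuned numerically to each value of $d/n$. They also point out that the repair depends on the design distribution, and suggest that universal methods may be hard to find. \cite{clar:etal:2024} give exact asymptotics for several resampling schemes, again for Gaussian designs. Our result is about the coverage of a region for the entire parameter. It uses one fixed weight distribution, and it is uniform over a nonparametric class.

The sampling distribution of $T^2$ is much better understood than its resampling distribution. \cite{eato:efro:1970} study it under symmetry by conditioning on everything but the signs, as we will. Central limit theorems in proportional dimension are in \cite{pan:zhou:2011} and \cite{li:pan:zhou:2026}. Symmetry can also be built into a method by flipping signs, which gives finite sample guarantees \citep{arlo:etal:2010,zino:2026}. The beta bootstrap algorithm makes no use of symmetry.

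The paper is arranged as follows. Section~\ref{sec:background} defines the regions and records some identities for the weights. Section~\ref{sec:properties} gives the coverage guarantee, shows that it is sharp, and compares other weights. Section~\ref{sec:discussion} has conclusions and limitations. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

The data are independent vectors $x_1,\dots,x_n\in\real^d$ with center $\mu$. Their sample mean is $\bar x$ and their sample covariance, with divisor $n$, is $\hat\Sigma$. The nominal coverage is $\alpha\in(1/2,1)$, and $z^\alpha=\Phi^{-1}(\alpha)$. The dimension and the distributions of the $x_i$ may change with $n$.

\subsection{Bootstrap $T^2$}

Given pseudo-counts $\bsv=(v_1,\dots,v_n)$ independent of the data, with average $\bar v$, let $\hat\mu^*$ and $\hat\Sigma^*$ be the mean and covariance of the distribution with mass $v_i/(n\bar v)$ at $x_i$. Put
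$$
T^2(\mu)=n(\bar x-\mu)^\tran\hat\Sigma^{-1}(\bar x-\mu)
\quad\text{and}\quad
T^{*2}=n(\hat\mu^*-\bar x)^\tran(\hat\Sigma^*)^{-1}(\hat\mu^*-\bar x).
$$
For singular $\Sigma$ we read $y^\tran\Sigma^{-1}y$ as $\sup_b(2b^\tran y-b^\tran\Sigma b)$. The confidence region is
$$
\mathcal C=\{\mu'\in\real^d: T^2(\mu')\le q^*\},
$$
where $q^*$ is the exact $\alpha$ quantile of $T^{*2}$ given the data. For $d=1$ this is the symmetric form of the bootstrap $t$ interval. The beta bootstrap has IID $v_i\sim4\times\dbeta(1/2,3/2)$.

Coverage is affine invariant, so we take $\mu=0$ in all derivations and write $T^2$ for $T^2(0)$. Let $X$ be the $n\times d$ matrix with rows $x_i^\tran$, and let $V=\diag(\bsv)$. Then
\begin{align}\label{eq:M}
1+\frac{T^{*2}}n=\bar vM\quad\text{for}\quad
M=\sup_{a\in\real,\,b\in\real^d}\frac1n\sum_{i=1}^n\bigl(2(a+b^\tran x_i)-v_i(a+b^\tran x_i)^2\bigr),
\end{align}
as we see by changing the variable $a$ to $a+b^\tran\hat\mu^*$. When $X^\tran VX$ is invertible, maximizing over $b$ first gives $M=\sup_am(a)$, where
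\begin{align}\label{eq:m}
m(a)=2a-a^2\bar v+\frac1n(\one-a\bsv)^\tran H^0(\one-a\bsv),\qquad H^0=X(X^\tran VX)^{-1}X^\tran.
\end{align}

\subsection{The beta weights}

A beta pseudo-count $v$ has density $f_\beta(v)=(2\pi)^{-1}\sqrt{(4-v)/v}$ on $(0,4)$. Its moments are the Catalan numbers, and for $s\ge0$
\begin{align}\label{eq:G}
G(s):=\e\Bigl(\frac1{1+sv}\Bigr)=\frac2{1+\sqrt{1+4s}},\qquad\text{so that}\qquad sG(s)^2=1-G(s).
\end{align}
Writing $G$ for $G(s)$, differentiation and partial fractions give
\begin{align}\label{eq:ids}
\e\Bigl(\frac{v}{1+sv}\Bigr)=G^2\quad\text{and}\quad
\e\Bigl(\frac{(1,\,v,\,v^2)}{(1+sv)^2}\Bigr)=\frac{(G,\,G^3,\,2G^4)}{2-G}.
\end{align}

\section{Properties of the beta bootstrap $T^2$}\label{sec:properties}

We first bound the coverage from below and then show that the bound is attained. After that we look at other weights and at the largest possible dimension. The limiting coverage is expressed through
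$$
\Psi_c(\alpha)=\Phi\biggl(z^\alpha\sqrt{1+\frac{c^2}{1+c}}\biggr)\ge\alpha.
$$

\subsection{Coverage under symmetry}

\begin{theorem}\label{thm:sym}
Let $d\to\infty$ with $d/n\to c\in[0,1)$. For each $n$, let $x_1,\dots,x_n$ be independent, with $x_i-\mu$ distributed as $\mu-x_i$. Suppose that the vectors $x_i-\mu$ span $\real^d$ with probability tending to one. Then the beta bootstrap satisfies
$$
\liminf_{n\to\infty}\Pr(\mu\in\mathcal C)\ge\Psi_c(\alpha).
$$
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:proofsym}.
\end{proof}

The distributions are arbitrary for each $n$, so the bound is uniform over them. The observations need not be identically distributed or have any moments, and $d$ may diverge as slowly as we like.

\subsection{Sharpness, and skewed data}

\begin{theorem}\label{thm:ic}
Let $d/n\to c\in(0,1)$ and $x_i=\mu+A_nz_i$ with $A_n$ nonsingular. Suppose that the components $z_{ik}$ are IID from a fixed distribution with mean $0$, variance $1$ and finite moments of all orders. Then the beta bootstrap satisfies
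$$
\Pr(\mu\in\mathcal C)\to\Psi_c(\alpha),
$$
and $q^*/n\to c/(1-c)$ in probability.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:proofic}.
\end{proof}

Gaussian data satisfy both theorems, so $\Psi_c(\alpha)$ is the exact worst case under symmetry when $c>0$. Theorem~\ref{thm:ic} also allows exponential, lognormal, Poisson and geometric components, which are the skewed test cases of \cite{owen:2025}. The limit of $q^*/n$ is the same as for the exact normal theory threshold.

For $c=0.1$, $0.25$, $0.5$ and $0.75$, the values of $\Psi_c(0.95)$ are $0.951$, $0.954$, $0.962$ and $0.971$. The supremum over $c<1$ is $0.978$. A user who wants worst case coverage equal to $\alpha$ can run the method at level $\Psi_c^{-1}(\alpha)$.

\subsection{Other weights}

Say that nonnegative pseudo-counts have limit $\nu$ if $\nu$ has mean one and, in probability, $\bar v\to1$ and the empirical distribution of the $v_i$ converges weakly to $\nu$. This includes IID draws from $\nu$. Multinomial counts have a Poisson limit, and half sampling has the limit $\dunif\{0,2\}$. Let $G_\nu(s)=\int(1+sv)^{-1}\nu(\mathrm dv)$.

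\begin{theorem}\label{thm:other}
Let the data be IID Gaussian with nonsingular covariance, let $d/n\to c\in(0,1)$, and let the pseudo-counts have limit $\nu$. With $s=c/(1-c)^2$,
$$
\Pr(\mu\in\mathcal C)\to\begin{cases}1,&G_\nu(s)>G(s),\\0,&G_\nu(s)<G(s).\end{cases}
$$
Unless $\nu$ is $4\times\dbeta(1/2,3/2)$, one of these cases holds for all $c$ outside a discrete subset of $(0,1)$.
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{sec:proofother}.
\end{proof}

\begin{proposition}\label{prop:table}
For Gaussian data, the limiting coverages in Table~\ref{tab:limits} hold for every $c\in(0,1)$.
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{sec:prooftable}.
\end{proof}

\begin{table}[t]\centering
\begin{tabular}{lcc}
\toprule
Weights & Limit as $d/n\to c$ & $d=1$, $n=10$\\
\midrule
Double-or-nothing & 1 & 0.9881\\
Poisson & 1 & 0.9612\\
Half sampling & 1 & 0.9577\\
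Multinomial & 1 & 0.9415\\
Power & 1 & 0.9400\\
Beta & $\Psi_c(\alpha)$ & 0.9311\\
Exponential (Bayesian) & 0 & 0.8935\\
Mammen & 0 & 0.8681\\
Lognormal & 0 & 0.8405\\
\bottomrule
\end{tabular}
\caption{\label{tab:limits}
Limiting coverage of the bootstrap $T^2$ on Gaussian data. For comparison, the last column has the simulated coverage of equal-tailed 95\% intervals for exponential data, from Table~3 of \cite{owen:2025}.}
\end{table}

The beta weights divide the methods in the same way as in Owen's simulation. The errors on either side can be large. At $c=1/2$ the correct limit of $q^*/n$ is $1$. Equation~\eqref{eq:radius} below gives $1.82$ for multinomial weights and $0.64$ for exponential weights. Poisson, Mammen and beta weights share their first three moments, so second order accuracy does not decide the matter.

\subsection{Coverage when $d=n-1$}

Theorem~\ref{thm:sym} does not extend to $c=1$. For Gaussian data with $d=n-1$, the values $a+b^\tran x_i$ in~\eqref{eq:M} are unconstrained, so $M=n^{-1}\sum_i1/v_i$. Let $Z\sim\dnorm(0,1)$. As $t\to\infty$, $\Pr(1/v>t)\sim(2/\pi)t^{-1/2}$, while the stable variable $1/Z^2$ has $\Pr(1/Z^2>t)\sim\sqrt{2/\pi}\,t^{-1/2}$. Hence $T^{*2}/n^2$ converges in distribution to $2/(\pi Z^2)$. The exact $F$ distribution shows that $T^2/n^2$ converges to $1/Z^2$. The coverage then tends to $\Pr\bigl(|Z|\ge\sqrt{\pi/2}\,z^{1-\alpha/2}\bigr)$, which is $0.937$ for $\alpha=0.95$.

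\section{Discussion}\label{sec:discussion}

The beta weights were designed for small scalar samples. Our conclusions about them in high dimensions are these:
\begin{compactenum}[a)]
\item Under symmetry they give asymptotically valid ellipsoids, with no tuning to the dimension or to the data distribution.
\item For Gaussian and other IID component data, the ellipsoids have the right radius to first order and over-cover by a small known amount.
\item No other limiting weight distribution has nondegenerate Gaussian coverage over an interval of values of $d/n$. Any that is valid on such an interval gives a first order larger radius almost everywhere in it.
\end{compactenum}

\smallskip

These results are asymptotic and give no rate. Theorem~\ref{thm:sym} does not bound the size of the region, and its proof shows that unequal leverages can push the coverage to one. Skewed data are covered only under the model of Theorem~\ref{thm:ic}. The range between $c<1$ and $d=n-1$, where the coverage passes from above nominal to below it, is left open.

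\appendix

\section{Proofs}\label{sec:proofs}

In this appendix
$$
c=d/n,\qquad g=1-c,\qquad\lambda=1/g,\qquad s_0=c/g^2,\qquad h(s,v)=\frac{sv}{1+sv}.
$$
By~\eqref{eq:G}, $G(s_0)=g$. When these symbols appear in a limit, they stand for their limiting values. Constants $C$ do not depend on $n$ or on the data. The operator norm is $\|\cdot\|$, and the Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The vector $\eps$ has IID uniform signs, and $\bsv'$ is an independent copy of $\bsv$. We write $\e_i$ for expectation over $v_i$ alone. A superscript $j$ means that $v_j$ is replaced by $v_j'$, and a superscript $(j)$ means that it is replaced by $0$.

\subsection{Technical lemmas}

We use three standard tools. The first is the inequality of \cite{efro:stei:1981}, in the form $\var(U)\le\sum_j\e(U-U^{(j)})^2$. The second is from \cite{dejo:1987}: if $A_n$ are symmetric with zero diagonal, $\|A_n\|\to0$ and $2\|A_n\|_F^2\to\tau^2$, then $\eps^\tran A_n\eps\to\dnorm(0,\tau^2)$ in distribution. The third is a device of \cite{hoef:1952}. Let $Z$ and $Z'$ be computed from the same data using $\bsv$ and $\bsv'$. If they converge jointly to independent $\dnorm(0,\tau^2)$ variables with $\tau>0$, then $\Pr(Z\le t\mid\text{data})\to\Phi(t/\tau)$ in probability, because its first two moments converge.

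The next inequality is a discrete version of a familiar bound for Skorokhod integrals.

\begin{lemma}\label{lem:div}
Let the $v_i$ be independent and let $F_i(\bsv)$ be square integrable with $\e_iF_i=0$. Then
$$
\e\Bigl(\sum_iF_i\Bigr)^2\le\sum_i\e F_i^2+\frac12\sum_{i\ne j}\e(F_i-F_i^j)^2.
$$
\end{lemma}
\begin{proof}
For $i\ne j$ we have $\e(F_iF_j)=\e\bigl((F_i-\e_jF_i)(F_j-\e_iF_j)\bigr)$, since the other three products have mean zero. Now use $2ab\le a^2+b^2$ and $\e(F_i-\e_jF_i)^2=\e(F_i-F_i^j)^2/2$.
\end{proof}

For $X$ of rank $d$, $\eta>0$ and $\bsv\in[0,4]^n$, define
$$
H=X\bigl(X^\tran(V+\eta I)X\bigr)^{-1}X^\tran,\quad P=V^{1/2}HV^{1/2},\quad h_i=P_{ii},\quad s_i=H^{(i)}_{ii}.
$$
Note that $s_i$ does not depend on $v_i$.

\begin{lemma}\label{lem:loo}
These quantities have the following properties.
\begin{compactenum}[(a)]
\item $0\preceq P\preceq I$, $\sum_jP_{ij}^2\le h_i$, $\sum_iv_iH_{ij}^2\le H_{jj}$, $\sum_ih_i=d-\eta\tr H$ and $0\le\tr(P-P^2)\le\eta\tr H$.
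\item $s_i\le1/\eta$, $H_{ij}=H^{(i)}_{ij}/(1+s_iv_i)$ and $h_i=h(s_i,v_i)$.
\item With row and column $j$ deleted, $P^{(j)}-P$ is positive semidefinite with trace at most $h_j$.
\item $\sum_{i\ne j}|h_i-h_i^j|\le|h_j-h_j^j|$. If $v_j,v_j'\in[\kappa,4]$ and $i\ne j$, then $|h_i-h_i^j|\le16\kappa^{-2}P_{ij}^2$.
\end{compactenum}
\end{lemma}
\begin{proof}
The matrix $(V+\eta I)^{1/2}H(V+\eta I)^{1/2}$ is a projection of rank $d$. Therefore $H\preceq(V+\eta I)^{-1}$, $HVH+\eta H^2=H$ and $\tr(H(V+\eta I))=d$. These give (a) and $s_i\le1/\eta$. The Sherman--Morrison formula
$$
H_{ik}=H^{(j)}_{ik}-\frac{v_jH^{(j)}_{ij}H^{(j)}_{jk}}{1+s_jv_j}
$$
gives the rest of (b). It also gives (c), because $\sum_{i\ne j}v_i(H^{(j)}_{ij})^2\le s_j$ by (a). Part (d) follows from the same bound and
\[
|h_i-h_i^j|=\frac{|v_j-v_j'|\,v_i(H^{(j)}_{ij})^2}{(1+s_jv_j)(1+s_jv_j')}
=|v_j-v_j'|\,\frac{1+s_jv_j}{1+s_jv_j'}\,v_iH_{ij}^2.\qedhere
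\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}\label{sec:proofsym}

Multiplying the observations by independent signs leaves their distribution unchanged. It is therefore enough to prove the bound for the data matrix $\diag(\eps)X$, along an arbitrary sequence of nonrandom matrices $X$ of rank $d$. The bound then holds uniformly in $X$ and can be averaged over $X$. We compute $H^0$, $H$ and $P$ from $X$, so they do not involve $\eps$. We may pass to subsequences freely. Put
$$
Y=\frac{gT^2-d}{\sqrt d},\qquad Y^*=\frac{gT^{*2}-d}{\sqrt d}=\frac n{\sqrt d}(g\bar vM-1),\qquad
\sigma_*^2=\frac2g\Bigl(c+\frac1{1+c}\Bigr).
$$
The region covers exactly when $Y$ is at most the conditional $\alpha$ quantile of $Y^*$.

\paragraph{Step 1: the sampling distribution.}
Let $\Pi$ be the projection onto the columns of $X$, and let $U=\eps^\tran\Pi\eps$. Then $T^2=U/(1-U/n)$, so $Y=(U-d)/(\sqrt d\,(1-U/n))$. Here $\e U=d$ and $\var(U)=2(d-\sum_i\Pi_{ii}^2)\le2dg$. By de Jong's theorem, along a subsequence,
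\begin{align}\label{eq:Y}
Y\to\dnorm(0,\sigma_0^2)\quad\text{in distribution, for some }\sigma_0^2\le2/g.
\end{align}

\paragraph{Step 2: a lower bound for $Y^*$.}
Take $\eta=d^{-2/3}$, and let $L$ be a large constant chosen below. If $s_i\le L$, put $\theta_i=1$. Otherwise choose $\theta_i\in(0,1)$ with $(1-(1-\theta_i)^2)H_{ii}=L/(1+Lv_i)$. Define
$$
\tilde H_{ij}=\bigl(1-(1-\theta_i)(1-\theta_j)\bigr)H_{ij}.
$$
Then $H^0\succeq H\succeq\tilde H$, and $\tilde H_{ii}=(s_i\wedge L)/(1+(s_i\wedge L)v_i)$. Let $u_i=1-\lambda v_i$, and let $B$ have zero diagonal and $B_{ij}=u_iu_j\tilde H_{ij}$ for $i\ne j$. Define also
$$
\phi(s,v)=\frac{(1-\lambda v)^2(s\wedge L)}{1+(s\wedge L)v}+\lambda(1-\lambda v)-\lambda^2\bigl(h(s,v)-c\bigr).
$$
From $M\ge m(\lambda)$, equation~\eqref{eq:m} and $\sum_ih_i=d-\eta\tr H$,
\begin{align}\label{eq:lower}
n(M-\lambda)\ge\sum_i\phi(s_i,v_i)+\eps^\tran B\eps-\lambda^2\eta\tr H.
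\end{align}

Let $\rho(s)=\e\,\phi(s,v)$. For $s\le L$ and $G=G(s)$, equations~\eqref{eq:G} and~\eqref{eq:ids} show that the first term of $\phi$ has mean $1/G-1-2\lambda(1-G)+\lambda^2(1-G^2)$. Adding the other terms gives the identity on which the proof rests:
\begin{align}\label{eq:key}
\rho(s)=\lambda^2(G-g)^2\,\frac{1-G}{G}\ge0,\qquad s\le L.
\end{align}
Fix $L$ so that $L\ge s_0+1$ and $\rho(L)\ge2\lambda^2$ for all large $n$. For $s>L$ we have $\rho(s)=\rho(L)-\lambda^2(G(L)-G(s))$, and so
\begin{align}\label{eq:big}
1\le\rho(L)/2\le\rho(s)\le\rho(L),\qquad s>L.
\end{align}

At $s=s_0$, direct expansion gives
$$
\phi(s_0,v)=(1+c)\lambda^2\zeta(v),\qquad\text{where}\quad
\zeta(v)=\frac{1-\lambda v}{1+s_0v}=\frac1c\Bigl(\frac1{1+s_0v}-g\Bigr).
$$
By~\eqref{eq:ids}, $\e\zeta=0$, $\e\zeta^2=g/(1+c)$ and $\e(v\zeta)=-g$. The bounded function $\psi(v)=v-1+g\phi(s_0,v)$ therefore has mean $0$ and variance $1-2(1+c)+(1+c)/g=2c^2/g$. Hence
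\begin{align}\label{eq:S}
S:=d^{-1/2}\sum_i\psi(v_i)\to\dnorm(0,2c/g)\quad\text{in distribution}.
\end{align}

Put $F_i=\phi(s_i,v_i)-\rho(s_i)-\phi(s_0,v_i)$, so that $\e_iF_i=0$, and let
$$
W=d^{-1/2}\Bigl(\sum_i\rho(s_i)+\sum_iF_i+\eps^\tran B\eps-\lambda^2\eta\tr H\Bigr).
$$
Both $\bar v-1$ and $n^{-1}\sum_i\phi(s_0,v_i)$ are $O_p(n^{-1/2})$. Multiplying~\eqref{eq:lower} by $g\bar v$ now yields
\begin{align}\label{eq:Ystar}
Y^*\ge S+g\bar vW+O_p(d^{-1/2}).
\end{align}

\paragraph{Step 3: estimates that hold for every $X$.}
Write $y_i=\e_ih_i=1-G(s_i)$, so that $\sum_i\e y_i=d-\eta\,\e\tr H\le d$. Everything will be controlled by the number
$$
\gamma=d^{-1/2}\sum_i\e\rho(s_i)\ge0.
$$
By~\eqref{eq:key} and~\eqref{eq:big}, $\rho(s_i)\ge y_i(y_i-c)^2$ and $\rho(s_i)\ge1\{s_i>L\}$. Using the Cauchy--Schwarz inequality for the first of these,
\begin{align}\label{eq:Delta}
\Delta:=\frac1d\sum_i\e\bigl(y_i|y_i-c|\bigr)\le\gamma^{1/2}d^{-1/4}
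\quad\text{and}\quad\sum_i\Pr(s_i>L)\le\gamma d^{1/2}.
\end{align}
If $s_i\le L$ then $H_{ii}\le s_i\le Cy_i$. In all cases $\e_iH_{ii}=s_iG(s_i)\le\sqrt{s_i}\le d^{1/3}$. Thus
\begin{align}\label{eq:trace}
\sum_i\e\bigl(H_{ii}1\{s_i>L\}\bigr)\le\gamma d^{5/6}\quad\text{and}\quad\e\tr H\le Cd+\gamma d^{5/6}.
\end{align}
Because $L\ge s_0+1$, any function $f$ that is bounded on $[0,\infty)$ and Lipschitz on $[0,L]$ satisfies
\begin{align}\label{eq:lip}
|f(s_i)-f(s_0)|\le C_f|y_i-c|.
\end{align}

We next bound $\sum_iF_i$. By~\eqref{eq:lip}, $|F_i|\le C|y_i-c|$, and
$$
\sum_i\e(y_i-c)^2=\sum_i\e\bigl(y_i(y_i-c)\bigr)+c\eta\,\e\tr H\le d\Delta+\eta\,\e\tr H.
$$
Since $|s\wedge L-s'\wedge L|\le C|G(s)-G(s')|$, we have $|F_i-F_i^j|\le C(|y_i-y_i^j|+|h_i-h_i^j|)$ for $i\ne j$. Also $y_i-y_i^j=\e_i(h_i-h_i^j)$. Lemma~\ref{lem:div} and Jensen's inequality give
\begin{align}\label{eq:F}
\e\Bigl(\sum_iF_i\Bigr)^2\le C\Bigl(d\Delta+\eta\,\e\tr H+\sum_{i\ne j}\e(h_i-h_i^j)^2\Bigr)\le C'd.
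\end{align}
The last step uses $\Delta\le1$, $\eta\tr H\le d$ and Lemma~\ref{lem:loo}(d).

Finally we bound $B$. If $s_i>L$ then $\theta_i\le L/H_{ii}$, so that $\theta_i|H_{ij}|\le L|H^{(i)}_{ij}|/s_i$. If $s_i\le L$ then $\theta_i|H_{ij}|\le|H^{(i)}_{ij}|$. On the other hand, $\e_i(v_iH_{ij}^2)\ge(H^{(i)}_{ij})^2/(1+4s_i)^2$. As $|\tilde H_{ij}|\le(\theta_i+\theta_j)|H_{ij}|$, we get
\begin{align}\label{eq:B}
B_{ij}^2\le C\bigl(\e_i(v_iH_{ij}^2)+\e_j(v_jH_{ij}^2)\bigr),
\quad\text{and hence}\quad\e\|B\|_F^2\le C\,\e\tr H.
\end{align}
Along a further subsequence, either $\gamma\to\infty$ or $\gamma$ is bounded.

\paragraph{Step 4: the case $\gamma\to\infty$.}
Let $\Gamma=\sum_i\rho(s_i\wedge L)1\{v_i\ge1\}$. By~\eqref{eq:big}, $\sum_i\rho(s_i)\ge\Gamma/2$ and $\e\Gamma\ge\Pr(v\ge1)\gamma\sqrt d$. For $v_i\in[1,4]$, $s_i\wedge L$ is a uniformly Lipschitz function of $h_i$. Also $\rho(s_j\wedge L)\le Cy_j$. Lemma~\ref{lem:loo}(c) then gives $|\Gamma-\Gamma^{(j)}|\le C(h_j+y_j)$, so $\var(\Gamma)\le Cd$.

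The first term of $W$ is thus at least $\Pr(v\ge1)\gamma/2-O_p(1)$. By~\eqref{eq:trace}, \eqref{eq:F} and~\eqref{eq:B}, the other three are $O_p(1)$, $O_p(\sqrt\gamma)$ and $o_p(\gamma)$. By~\eqref{eq:Ystar}, $Y^*\to\infty$ in probability, and so does its conditional $\alpha$ quantile. In view of~\eqref{eq:Y}, the coverage tends to one.

\paragraph{Step 5: the diagonal terms when $\gamma$ is bounded.}
Now $\Delta\to0$ and $\e\tr H=O(d)$, so $\eta\tr H=o_p(\sqrt d)$. Fix $\kappa\in(0,1)$ and put $p_\kappa=\Pr(v<\kappa)$. We split the double sum in~\eqref{eq:F} according to whether $\min(v_j,v_j')<\kappa$.

On that event, Lemma~\ref{lem:loo}(d) bounds the sum over $i$ by $h_j+h_j^j$. Since $h$ is increasing in $v$, the total contribution is at most $4p_\kappa\sum_j\e y_j\le4p_\kappa d$.

Off that event, use $|h_i-h_i^j|\le C(|y_i-c|+|y_i^j-c|)$, which follows from~\eqref{eq:lip}, for one of the two factors. By symmetry between $v_j$ and $v_j'$ and Lemma~\ref{lem:loo}(a,d), the contribution is at most
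$$
C\kappa^{-2}\sum_{i\ne j}\e\bigl(|y_i-c|P_{ij}^2\bigr)\le C\kappa^{-2}d\Delta.
$$
Letting $n\to\infty$ and then $\kappa\to0$ shows that $\sum_iF_i=o_p(\sqrt d)$. With $Q=d^{-1/2}\eps^\tran B\eps=O_p(1)$, we have found that
\begin{align}\label{eq:W}
W=d^{-1/2}\sum_i\rho(s_i)+Q+o_p(1),\quad\text{and so}\quad Y^*\ge S+gQ-o_p(1).
\end{align}

\paragraph{Step 6: the off-diagonal terms when $\gamma$ is bounded.}
Let $B'$ be $B$ computed from $\bsv'$. We claim that, in probability,
\begin{align}\label{eq:three}
\frac{\|B\|}{\sqrt d}\to0,\qquad\frac{\|B\|_F^2}d\to\frac1{g^3(1+c)},\qquad\frac{\langle B,B'\rangle}d\to0.
\end{align}

Put $\chi(v)=(1-\lambda v)v^{-1/2}1\{v\ge\kappa\}$. Let $K$ have zero diagonal and $K_{ij}=\chi(v_i)\chi(v_j)P_{ij}$ for $i\ne j$. Then $\|K\|\le C_\kappa$ and $\sum_jK_{ij}^2\le C_\kappa h_i$. By~\eqref{eq:B}, Lemma~\ref{lem:loo}(a) and the bounds leading to~\eqref{eq:trace},
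$$
\sum_{i\ne j}\e\bigl(B_{ij}^21\{v_j<\kappa\}\bigr)
\le C\sum_j\e\bigl(H_{jj}1\{v_j<\kappa\}\bigr)+Cp_\kappa\e\tr H\le Cp_\kappa d+o(d).
$$
When $v_i,v_j\ge\kappa$, we have $|B_{ij}-K_{ij}|\le|K_{ij}|1\{s_i>L\}$. Together with~\eqref{eq:Delta} this gives
\begin{align}\label{eq:approx}
\limsup_{n\to\infty}d^{-1}\e\|B-K\|_F^2\le Cp_\kappa,
\end{align}
with $C$ free of $\kappa$.

Let $K'$ be $K$ computed from $\bsv'$. For any symmetric $A$ with zero diagonal, Lemma~\ref{lem:loo}(a,c) gives $|\langle A,K-K^{(j)}\rangle|\le C_\kappa\|A\|\sqrt{h_j}$. Taking $A=K+K^{(j)}$ or $A=K'$ in the Efron--Stein inequality shows that $\|K\|_F^2$ and $\langle K,K'\rangle$ have variances at most $C_\kappa d$. It remains to find their means.

For $i\ne j$, Lemma~\ref{lem:loo}(b) gives $\e_i(\chi(v_i)^2P_{ij}^2)=\omega(s_i)\e_i(P_{ij}^2)$, where
$$
\omega(s)=\frac{\e\bigl(\chi(v)^2v(1+sv)^{-2}\bigr)}{\e\bigl(v(1+sv)^{-2}\bigr)}.
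$$
By~\eqref{eq:lip}, replacing $\omega(s_i)$ by $\omega(s_0)$ changes $\e\|K\|_F^2$ by at most $C_\kappa d\Delta$. Doing the same for the index $j$, and then using Lemma~\ref{lem:loo}(a) and~\eqref{eq:ids}, we get
\begin{align*}
\e\|K\|_F^2&=\omega(s_0)^2\sum_i\e\bigl(h_i(1-h_i)\bigr)+o(d)\\
&=\omega(s_0)^2\sum_i\e\Bigl(y_i\frac{1-y_i}{1+y_i}\Bigr)+o(d)
=\omega(s_0)^2\frac{dg}{1+c}+o(d).
\end{align*}
Here $\omega(s_0)=\e(\zeta^21\{v\ge\kappa\})(1+c)/g^3=g^{-2}+O(p_\kappa)$.

Similarly, $(\e_iK_{ij})^2=r(s_i)\e_i(K_{ij}^2)$, where $r(s)=(\e\zeta_s)^2/\e\zeta_s^2\le1$ for $\zeta_s=(1-\lambda v)1\{v\ge\kappa\}/(1+sv)$. Therefore
$$
0\le\e\langle K,K'\rangle=\sum_{i\ne j}(\e K_{ij})^2\le\sum_{i\ne j}\e(\e_iK_{ij})^2\le r(s_0)\,\e\|K\|_F^2+C_\kappa d\Delta,
$$
and $r(s_0)=O(p_\kappa^2)$ because $\e\zeta=0$. Letting $n\to\infty$ and then $\kappa\to0$, and using~\eqref{eq:approx}, proves~\eqref{eq:three}.

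\paragraph{Step 7: conclusion.}
Let $S'$ and $Q'$ be computed from $\bsv'$. By~\eqref{eq:three}, de Jong's theorem applies to every linear combination of $Q$ and $Q'$, conditionally on $(\bsv,\bsv')$. Their conditional limit is nonrandom, with independent $\dnorm(0,2/(g^3(1+c)))$ components. Combining this with~\eqref{eq:S},
\begin{align}\label{eq:joint}
(S+gQ,\ S'+gQ')\to\dnorm(0,\sigma_*^2I_2)\quad\text{in distribution}.
\end{align}
Hoeffding's device and~\eqref{eq:W} show that the conditional $\alpha$ quantile of $Y^*$ is at least $\sigma_*z^\alpha-o_p(1)$. Since $z^\alpha>0$, equation~\eqref{eq:Y} bounds the limiting coverage below by $\Phi(z^\alpha\sigma_*\sqrt{g/2})=\Psi_c(\alpha)$.

\subsection{Proof of Theorem~\ref{thm:ic}}\label{sec:proofic}

By affine invariance we take $x_i=z_i$. An event has high probability if it fails with probability $O(n^{-D})$ for every $D$. For fixed small $\kappa>0$, call $\bsv\in[0,\infty)^n$ regular if $\bar v\le2$ and at least $(c+\kappa)n$ of its entries exceed $\kappa$. Beta weights are regular with high probability.

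We use the following consequence of Theorem~2.10 of \cite{bloe:etal:2014}. Let an $\ell\times d$ matrix have independent entries with mean $0$, variance $1$ and uniformly bounded moments of each order, with $\ell/d$ in a compact subset of $(1,\infty)$. Then, with high probability, all its singular values are in $[\sqrt\ell/C,C\sqrt\ell\,]$. Applying this to $X$, and to its rows with $v_i>\kappa$, shows that for regular $\bsv$
\begin{align}\label{eq:eig}
X^\tran X\preceq CnI\quad\text{and}\quad X^\tran VX\succeq(n/C)I
\end{align}
with high probability. The same holds after deleting any one row, one column, or both. In particular $\|H^0\|\le C$.

The next lemma is a standard leave-one-out computation. Its equation for $\hat s$ also appears in \cite{elka:purd:2018}.

\begin{lemma}\label{lem:gauss}
Let $X$ have IID $\dnorm(0,1)$ entries, with $d/n$ converging in $(0,1)$. Let $\bsv$ be nonrandom and regular, and let $\hat s$ solve $\sum_ih(\hat s,v_i)=d$. Put $R_i=(\sum_{j\ne i}v_jx_jx_j^\tran)^{-1}$ and $s_i^0=x_i^\tran R_ix_i$. Then, uniformly in $\bsv$, $\max_i|s_i^0-\hat s|\le n^{-1/3}$ with high probability, and the coefficients of the quadratic $m(a)$ differ from those of
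$$
\hat sg+2ag-a^2c/\hat s
$$
by $O_p\bigl(n^{-1/3}+(\max_iv_i/n)^{1/2}\bigr)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:eig}, $\|R_i\|\le C/n$. Conditionally on such an $R_i$, every $L^q$ norm of $s_i^0-\tr R_i$ is $O(n^{-1/2})$. Also $0\le\tr R_i-\tr(X^\tran VX)^{-1}\le\|R_i\|$. The $s_i^0$ therefore have range at most $n^{-1/3}$ with high probability. Since $\sum_ih(s_i^0,v_i)=\tr(VH^0)=d$, the value $\hat s$ lies between their extremes. Regularity keeps $\hat s$ away from $0$ and $\infty$.

The coefficients of $1$, $2a$ and $-a^2$ in~\eqref{eq:m} are $\one^\tran A\one/n$ for $A=H^0$, $I-H^0V$ and $V-VH^0V$. These matrices have $\|A\|_F^2\le Cn\max_iv_i$. Multiplying the rows of $X$ by random signs shows that $\one^\tran A\one=\tr A+O_p((n\max_iv_i)^{1/2})$. The three traces are $\sum_is_i^0/(1+s_i^0v_i)$, $ng$ and $\sum_iv_i/(1+s_i^0v_i)$. Replacing $s_i^0$ by $\hat s$ gives $n\hat sg$, $ng$ and $nc/\hat s$, with relative error $O(n^{-1/3})$.
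\end{proof}

\paragraph{Gaussian data.}
For beta weights, Hoeffding's inequality gives $|\hat s-s_0|\le n^{-1/3}$ with high probability. By Lemma~\ref{lem:gauss},
\begin{align}\label{eq:coef}
m(a)=c/g+2ag-a^2g^2\quad\text{up to $O_p(n^{-1/3})$ in each coefficient}.
\end{align}
The maximizer of $m$ is then $\lambda+O_p(n^{-1/3})$, so $M=m(\lambda)+O_p(n^{-2/3})$.

Represent the data as $\diag(\eps)X$ with $X$ Gaussian, and follow the previous proof conditionally on $X$. We have $H^0-H=\eta H^0H$, which has norm $O(\eta)$ with high probability, and the same is true with $v_i$ set to zero. Thus $\max_i|s_i-s_0|=O(n^{-1/3})$ and $\tilde H=H$, with high probability. It follows that the two sides of~\eqref{eq:lower} differ by $O_p(n^{1/3})$. Since $\rho$ is bounded, \eqref{eq:key} also gives $\e\gamma=O(n^{-1/6})$.

Along subsequences we may assume that $\gamma\to0$ almost surely. Then~\eqref{eq:W} becomes $Y^*=S+gQ+o_p(1)$, and by~\eqref{eq:joint}
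\begin{align}\label{eq:pair}
(Y^*,Y^{*\prime})\to\dnorm(0,\sigma_*^2I_2)\quad\text{in distribution},
\end{align}
where $Y^{*\prime}$ is computed from $\bsv'$.

\paragraph{Other data.}
We replace the columns of $X$ by Gaussian ones, one at a time. \cite{li:pan:zhou:2026} use a replacement of this kind for $T^2$ itself. Fix regular $\bsv,\bsv'\in(0,4]^n$. Let $\Lambda\in\real^6$ list the forms $u^\tran H^0u$ for $u=\one-a\bsv$ and $a\in\{0,\lambda,2\lambda\}$, followed by their counterparts for $\bsv'$. We will show that $\e f(\Lambda/\sqrt n)$ changes by $O(n^{-1/2})$ in total, uniformly over $f$ whose derivatives of orders $0$ through $3$ are bounded by a constant.

Let $x\in\real^n$ be the column being replaced, and let $H_-$ be $H^0$ computed from the other columns. One Gram--Schmidt step gives
$$
u^\tran H^0u=u^\tran H_-u+\frac{(x^\tran e)^2}{x^\tran Nx},\qquad e=(I-VH_-)u,\quad N=V-VH_-V.
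$$
With high probability $0\preceq N\preceq4I$, $\tr N=\sum_iv_i(1-v_i(H_-)_{ii})\ge\kappa^2n$ and $\|e\|^2\le Cn$. In the notation of Lemma~\ref{lem:gauss}, applied to the other columns,
$$
e_i=\frac{u_i-v_ix_i^\tran b_i}{1+s_i^0v_i}\quad\text{for}\quad b_i=R_i\sum_{j\ne i}u_jx_j.
$$
The vector $b_i$ is independent of $x_i$, and $\|b_i\|\le C$ by~\eqref{eq:eig}. Hence $\max_i|e_i|\le n^{1/10}$ with high probability. Condition on other columns for which all these bounds hold.

Put $J=(x^\tran e)^2/\tr N$ and $\xi=x^\tran Nx/\tr N-1$. Every $L^q$ norm of $J$ is $O(1)$, and every $L^q$ norm of $\xi$ is $O(n^{-1/2})$. We may therefore replace the increment $J/(1+\xi)$ by $J(1-\xi)$, changing $\e f$ by $O(n^{-3/2})$. If $\kappa_4$ is the fourth cumulant of the entries of $x$, then
$$
\e(J\xi)=\frac{2e^\tran Ne+\kappa_4\sum_ie_i^2N_{ii}}{(\tr N)^2}=O(n^{-1}),
$$
while $\e J=\|e\|^2/\tr N$ under both distributions. For any two of the six forms, $\e(J\tilde J)$ depends on the distribution only through $\kappa_4\sum_ie_i^2\tilde e_i^2/(\tr N\tr\tilde N)=O(n^{-4/5})$. So the means of the increments agree to $O(n^{-1})$, their second moments agree to $O(n^{-1/2})$, and their third absolute moments are bounded. By Taylor's theorem each replacement changes $\e f$ by $O(n^{-3/2})$, as required.

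The function $f$ may depend on $n$ and on the weights, and $\Lambda$ determines the coefficients of $m$. Hence~\eqref{eq:coef} carries over from Gaussian data, and with it $M=m(\lambda)+O_p(n^{-2/3})$. Given the weights, $nd^{-1/2}(g\bar vm(\lambda)-1)$ is an affine function of $\Lambda/\sqrt n$ with bounded slope, so~\eqref{eq:pair} carries over too. The conditional $\alpha$ quantile of $Y^*$ therefore tends to $\sigma_*z^\alpha$ in probability, which implies $q^*/n\to c/g$.

Finally, for IID components with a finite fourth moment, $\sqrt n(T^2/n-c/g)\to\dnorm(0,2c/g^3)$. This is due to \cite{pan:zhou:2011}, and it appears in this form in Theorem~2.4 of \cite{li:pan:zhou:2026}. Equivalently $Y\to\dnorm(0,2/g)$, so the coverage tends to $\Psi_c(\alpha)$.

\subsection{Proof of Theorem~\ref{thm:other}}\label{sec:proofother}

By passing to subsequences and conditioning, we may treat the weights as nonrandom. Weak convergence together with convergence of the mean gives $\max_iv_i=o(n)$.

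Suppose first that $c<\nu((0,\infty))$. The weights are then eventually regular for some $\kappa$, and $\hat s$ converges to the root $s_\nu$ of $G_\nu(s_\nu)=g$. Maximizing the quadratic in Lemma~\ref{lem:gauss} shows that $1+T^{*2}/n\to s_\nu g/c$, and hence that
\begin{align}\label{eq:radius}
1+q^*/n\to s_\nu g/c\quad\text{in probability}.
\end{align}
Meanwhile $1+T^2/n\to1/g=s_0g/c$. The difference $s_\nu-s_0$ has the sign of $G_\nu(s_0)-G(s_0)$, which gives the two limits.

If $c\ge\nu((0,\infty))$, then $G_\nu(s_0)>\nu(\{0\})\ge g$. By~\eqref{eq:M}, dropping coordinates can only decrease $T^{*2}$. Apply~\eqref{eq:radius} to the first $\lfloor c'n\rfloor$ coordinates, and let $c'$ increase to $\nu((0,\infty))$. The root $s_\nu$ diverges, so $q^*/n\to\infty$ and the coverage tends to one.

The function $G_\nu-G$ is analytic on $(0,\infty)$, and the Stieltjes transform determines the distribution. Its zeros are thus isolated unless $\nu$ is the beta law.

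\subsection{Proof of Proposition~\ref{prop:table}}\label{sec:prooftable}

The beta row is Theorem~\ref{thm:ic}. For the other rows we need the sign of $G_\nu(s)-G(s)$ for $s>0$. By~\eqref{eq:G}, it is the sign of $D=sG_\nu(s)^2+G_\nu(s)-1$.

For $\dunif\{0,2\}$, $G_\nu(s)=(1+s)/(1+2s)$ and $D=s^3/(1+2s)^2>0$. Mammen's weights take the values $(3\pm\sqrt5)/2$ with mean one. They have $G_\nu(s)=(1+2s)/(1+3s+s^2)$ and $D=-s^4/(1+3s+s^2)^2<0$.

For the Poisson law put $a=1/s$, so that $G_\nu(s)=a\int_0^1t^{a-1}e^{t-1}\rd t$. Let $\tau$ have density proportional to $t^{a-1}e^t$ on $(0,1)$. Integrating the derivatives of $t^ae^{t-1}$ and of $t^a(1-t)e^t$ gives $G_\nu(s)=a/(a+\e\tau)$ and $a(1-\e\tau)=\e\tau^2$. Therefore $D=\var(\tau)/(a+\e\tau)^2>0$.

The remaining three laws have densities $f$ with mean and variance one. We check that $f-f_\beta$ changes sign at most three times.
\begin{compactitem}
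\item For the exponential, $\log(f/f_\beta)$ has derivative $2/(v(4-v))-1$, with two zeros in $(0,4)$. Also $f>f_\beta$ near and beyond $4$.
\item For the lognormal, the second derivative of $\log(f/f_\beta)$ with respect to $\log v$ is $2v/(4-v)^2-1/\log2$, with one zero in $(0,4)$. Again $f>f_\beta$ near and beyond $4$.
\item The power density is proportional to $v^{\sqrt2-2}$ on $(0,2+\sqrt2)$. There $\log(f/f_\beta)$ is strictly convex, and $f<f_\beta$ on $(2+\sqrt2,4)$.
\end{compactitem}
Since $f-f_\beta$ is orthogonal to all quadratics, it has exactly three sign changes, at points $a_1<a_2<a_3$. Subtracting from $1/(1+sv)$ its quadratic interpolant at those points gives
$$
G_\nu(s)-G(s)=-\frac{s^3}{\prod_k(1+sa_k)}\int_0^\infty\frac{\prod_k(v-a_k)}{1+sv}\bigl(f(v)-f_\beta(v)\bigr)\rd v.
$$
The integrand has the sign that $f-f_\beta$ has beyond $a_3$. Thus $G_\nu<G$ for exponential and lognormal weights, and $G_\nu>G$ for power weights.

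\end{document}
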